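# Mixed Equilibria of Blockchain Transaction Selection Are PPAD-Hard under Arbitrarily Small Private Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the non-linear blockchain of Chen et al., each miner selects one transaction, and miners who select the same one win it with probabilities proportional to their computational powers. The scalability of the system is proved for the Nash equilibria of this game, and the guarantee tolerates small private costs. We ask whether an equilibrium can still be found when such costs are present. Let the cost depend on both the miner and the transaction, and let it be at most an $\varepsilon$ fraction of the reward. Then an $\varepsilon$-approximate equilibrium can be found greedily. We prove that, for every sufficiently small fixed rational $\varepsilon>0$, finding an $\varepsilon^{17}$-approximate well-supported mixed equilibrium is PPAD-hard. This holds even if all rewards are equal and the powers and costs come from a fixed finite set. We also observe that the expected throughput keeps its order of magnitude under no-regret play, which requires no equilibrium computation.

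## 1 Introduction

A non-linear blockchain arranges its blocks in a directed acyclic graph, so that many blocks can be appended at once. This improves throughput only if the miners work on different transactions. No party assigns the transactions, so the miners have to spread out for reasons of their own.

Chen, Xu, Gao, Sunny, Kasichainula and Shi [4] model this as a game. Each of $m$ miners selects one of $n$ transactions, and a contested transaction goes to each contestant with probability proportional to its computational power. They show that if the rewards differ by a factor of at most $\Delta$, then every mixed Nash equilibrium produces $\Omega(\min\{m/\Delta,n\})$ blocks with high probability. They also note that private costs may be subtracted from the rewards. The guarantee survives as long as each miner's profits differ by a factor of at most $\Delta$, which is plausible when costs are small.

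Such a guarantee is useful to the extent that miners arrive at an equilibrium. Without private costs there is good reason to expect this. A greedy algorithm finds a pure equilibrium, and every sequence of profitable moves ends in one [7, 15]. It is therefore natural to ask whether small private costs are as harmless for *finding* an equilibrium as they are for its throughput.

**Our contributions.** We show that they are not. Suppose that each miner has its own cost for each transaction, amounting to at most an $\varepsilon$ fraction of the reward. Call a mixed profile a $\delta$-equilibrium if every transaction that a miner uses gives it at least a $1-\delta$ fraction of its best expected profit. The greedy algorithm still finds an $\varepsilon$-equilibrium (Proposition 1). In contrast, for every sufficiently small fixed rational $\varepsilon>0$:

1. Finding an $\varepsilon^{17}$-equilibrium is PPAD-hard, even if every reward equals $1$ (Theorem 1). Hardness thus appears for $\Delta$ arbitrarily close to $1$, and at a precision that does not depend on the size of the game.
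2. By the same reduction, deciding whether such a game has a pure equilibrium is NP-complete (Corollary 1).

The main difficulty is that miners influence each other reciprocally, while a circuit needs signals that travel in one direction. We construct an amplifier from a chain of miners of almost equal power and a very small miner who moves between two transactions of the chain. The amplifier transmits a pure signal exactly, in every mixed approximate equilibrium.

We complement this with a short observation. Expected throughput of order $\min\{m/\Delta,n\}$ already follows if the miners have small regret (Proposition 2).

We remark that our hardness results concern the worst case, and that the exponent $17$ is not optimized. "Private" means individual rather than secret: all costs are part of the input.

## 2 Related Work

**Transaction selection.** Games in which the miners of a graph-structured ledger choose transactions were studied by Lewenberg, Sompolinsky and Zohar [11], and recently by Müller and Reiffers-Masson [14]. Without costs, the game of [4] coincides with the game of coins of Spiegelman, Keidar and Tennenholtz [15]. Its pure equilibria are those of selfish routing on related parallel links [7].

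**Player-specific congestion games.** If all powers are equal, a pure equilibrium can be found efficiently for arbitrary costs, by a result of Milchtaich [13]. Hardness therefore needs both unequal powers and private costs. With both, the pure equilibria are those of weighted routing on parallel links with player-specific linear latencies. That class was studied by Gairing, Monien and Tiemann [8], by Georgiou, Pavlides and Philippou [9], and in [12]. These papers establish pure equilibria in special cases and raise the general existence question. Our main subject is mixed equilibria, which always exist.

**Complexity of mixed equilibria.** Simulating gates by players goes back to Daskalakis, Goldberg and Papadimitriou [5]. We reduce from the Pure-Circuit problem of Deligkas, Fearnley, Hollender and Melissourgos [6]. For ordinary congestion games, finding a mixed equilibrium is complete for PPAD ∩ PLS [1]. Klimm and Warode [10] prove PPAD-completeness for splittable flows in networks with player-specific affine costs.

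The closest result we know is due to Bichler and Ghosh [2], who consider Colonel Blotto games in which each player has one resource. Such games are easy under uniform tie-breaking, and are PPAD-hard when the reduction may design the tie-breaking rules. In our game the rule is fixed: every tie is broken in proportion to a single number per miner.

## 3 The Abstract Model

There are $m$ miners with powers $u_1,\dots,u_m>0$ and $n$ transactions with rewards $p_1,\dots,p_n>0$. Miner $i$ has a cost $c_{ij}\in[0,p_j)$ for transaction $j$. As in [4], the *profit* $a_{ij}=p_j-c_{ij}$ takes the place of the reward. If $S$ is the set of miners who select $j$, then $i\in S$ receives $a_{ij}$ with probability $u_i/\sum_{k\in S}u_k$, and nothing otherwise. All data are rational.

In a mixed profile the miners choose independently. A miner *uses* a transaction if it selects it with positive probability. Let $X_j^{(k)}$ indicate that miner $k$ selects $j$.

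**Definition 1 (Load).** The *load* and the *effective load* that miner $i$ faces on transaction $j$ are
$$L_{ij}=u_i+\sum_{k\ne i}u_kX_j^{(k)},\qquad \Lambda_{ij}=\frac{1}{\mathbb E[1/L_{ij}]}.$$

The expected profit of $i$ from selecting $j$ is $u_ia_{ij}/\Lambda_{ij}$. Note that $\Lambda_{ij}$ lies between the smallest and largest possible values of $L_{ij}$. By Jensen's inequality, $\Lambda_{ij}\le \mathbb E L_{ij}$.

**Definition 2 ($\delta$-equilibrium).** A mixed profile is a *$\delta$-equilibrium* if, whenever miner $i$ uses transaction $j$,
$$\frac{a_{ij}}{\Lambda_{ij}}\ge(1-\delta)\frac{a_{ik}}{\Lambda_{ik}}\qquad\text{for every transaction }k.$$

This is the multiplicative form of a well-supported approximate equilibrium. Every Nash equilibrium satisfies it for all $\delta\ge0$.

## 4 Intractability Result

We first record what can be achieved by ignoring the costs.

**Proposition 1.** *If $c_{ij}\le\varepsilon p_j$ for all $i,j$, then a pure $\varepsilon$-equilibrium can be found in polynomial time.*

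*Proof.* Set the costs to zero and insert the miners in order of decreasing power, each at a best response. This gives a pure Nash equilibrium of the cost-free game [7, 15]. If $i$ selects $j$, then for every $k$,
$$a_{ij}/\Lambda_{ij}\ge(1-\varepsilon)p_j/\Lambda_{ij}\ge(1-\varepsilon)p_k/\Lambda_{ik}\ge(1-\varepsilon)a_{ik}/\Lambda_{ik}.\qquad\square$$

Our main theorem shows that a polynomially finer precision is intractable.

**Theorem 1.** *There is an $\varepsilon_0>0$ such that, for every fixed rational $\varepsilon\in(0,\varepsilon_0]$, finding an $\varepsilon^{17}$-equilibrium is PPAD-hard. This holds even if all rewards equal $1$, all costs lie in $[0,\varepsilon]$, and the powers and costs belong to a finite set that depends only on $\varepsilon$.*

An instance of Pure-Circuit consists of nodes and gates, and may contain cycles. Each gate involves three distinct nodes, and each node is an output of exactly one gate. A *solution* assigns a value in $\{0,1,\bot\}$ to every node, subject to the following rules.

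- **NOR** has two inputs and one output. If both inputs are $0$, the output is $1$. If some input is $1$, the output is $0$.
- **PURIFY** has one input and two outputs. At least one output is in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs equal it.

Finding a solution is PPAD-complete [6, Theorem 2.1].

We may assume that every node is an input of at most one gate. Indeed, a node that feeds several gates can feed them through a binary tree of PURIFY gates. The tree copies a value in $\{0,1\}$ to all its leaves, so a solution of the new instance restricts to a solution of the old one.

## 5 Simulating a Circuit with Miners

This section proves Theorem 1. Put
$$h=\varepsilon/100,\qquad F=h^{-3},\qquad \gamma=h^6,\qquad \lambda=1+h^{13},\qquad \delta=\varepsilon^{17}=O(h^{17}).$$
Asymptotic notation refers to $h\to0$, with absolute constants. In particular, the constants do not depend on the circuit. We take $h$ small enough for the finitely many estimates below, and this determines $\varepsilon_0$.

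### 5.1 Switch Network Construction

**Definition 3 (Window).** A *window* is an interval $[l,r]$ with $0<l<r$. Its *strength* $\sigma$, and the *pressure* $P$ of an effective load $\Lambda$ with respect to it, are
$$\sigma=\frac{r-l}{r+l},\qquad P=\frac{2\Lambda-l-r}{r-l}.$$

The endpoints $l$ and $r$ have pressures $-1$ and $1$, and $\Lambda=\frac{l+r}{2}(1+\sigma P)$.

**Definition 4 (Switch network).** A *switch network* consists of transactions, each with a *base load*, and of miners called *switches*. Every switch is attached to two distinct transactions, called *upstream* and *downstream*, and has a window on each. We require the following.

- (i) Every switch has power at least $\gamma$. The switches attached to any one transaction have total power at most $100$.
- (ii) All base loads and window endpoints lie in $[(1-h)F,(1+3h)F]$.
- (iii) The upstream strength $\sigma$ and downstream strength $\sigma'$ of each switch satisfy $\sigma-\sigma'\ge h^{16}/4$.

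**The game of a network.** Every reward is $1$. For a transaction with base load $b$, we add $\lceil b/100\rceil$ miners of equal power and total power $b$, called its *anchors*. This transaction is the *home* of its anchors, and their profit there is $1$.

The homes of a switch are its two transactions. Its profit at each is the midpoint of its window there, divided by $(1+3h)F$. By (ii), all home profits lie in $[1-4h,1]$. Every other profit is $1-\varepsilon=1-100h$. Hence all costs lie in $[0,\varepsilon]$, and all powers lie in $[\gamma,100]$.

The following observation motivates the design. A switch passes on a signal when its upstream window is stronger than its downstream window. Suppose that a transaction is shared by just two switches, of powers $u$ and $u'$, and has load $L$ when both are present. The second changes the load of the first by a fraction $u'/L$, and the first changes the load of the second by a fraction $u/L$. The product of a switch's power and the fraction it experiences is $uu'/L$ for both. Along a plain chain this product can therefore only decrease, and the chain cannot be closed into a cycle. The next gadget makes it increase.

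**Stages.** Let
$$w_1=\frac1{1+h},\qquad w_2=1,\qquad w_3=\frac1{1-h-\gamma},\qquad w_4=1,$$
$$F_0=F_4=F,\qquad F_1=\lambda^2(1-\gamma)F,\qquad F_2=\frac{\lambda w_3}{w_1-\gamma}F_1,\qquad F_3=\lambda(1-\gamma)F_2 .$$

A *stage of scale* $\mu\in[1,41]$ has transactions $T_0,\dots,T_3$, switches $v_1,\dots,v_4$ of powers $\mu w_1,\dots,\mu w_4$, and a *helper* switch of power $\mu\gamma$. Its input is a switch $v_0$ of power $\mu/\lambda$ whose downstream transaction is $T_0$. The downstream transaction $T_4$ of $v_4$ belongs to whatever follows the stage.

For $0\le k\le3$, the base load of $T_k$ is $F_k$ minus the powers of $v_k$ and $v_{k+1}$. The attachments and windows are as follows.

| Switch | Upstream | Downstream |
|---|---|---|
| $v_1$ | $T_0$: $[F_0-\mu/\lambda,\ F_0]$ | $T_1$: $[F_1-\mu(1-\gamma),\ F_1]$ |
| $v_2$ | $T_1$: $[F_1-\mu(w_1-\gamma),\ F_1]$ | $T_2$: $[F_2-\mu w_3,\ F_2]$ |
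| $v_3$ | $T_2$: $[F_2-\mu,\ F_2]$ | $T_3$: $[F_3-\mu(1-\gamma),\ F_3]$ |
| $v_4$ | $T_3$: $[F_3-\mu(w_3-\gamma),\ F_3]$ | $T_4$: $[F_4-\lambda\mu w_1,\ F_4]$ |
| helper | $T_1$: $[F_1-\mu(1-\gamma),\ F_1-\mu(w_1-\gamma)]$ | $T_3$: $[F_3-\mu(w_3-\gamma),\ F_3-\mu(1-\gamma)]$ |

The lower and upper endpoints of the helper's window on $T_1$ are its loads when its only fellow switch there is $v_1$ or $v_2$, respectively. On $T_3$ they are its loads when its only fellow switch is $v_4$ or $v_3$, respectively.

**Amplifiers.** Let $K$ be the least integer with $\lambda^K\ge40$. For each node of the circuit we create the following chain.

- It starts with a *node switch* of power $1$ and downstream window $[F-1,F]$.
- Next come $K$ stages of scales $\lambda,\lambda^2,\dots,\lambda^K$. The node switch is $v_0$ of the first stage. The switch $v_4$ and transaction $T_4$ of each stage but the last are $v_0$ and $T_0$ of the next.
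- It ends with a *reader*, a switch of power $8$. Its upstream transaction is $T_4$ of the last stage, which has base load $F-\lambda^K-8$. Its upstream window is $[F-40,F]$, and its downstream window is $[F+8,F+36]$.

**Gates.** Every gate has a transaction $G$ of base load $F$. It is the downstream transaction of the readers of the gate's inputs, and the upstream transaction of the node switches of its outputs.

- For PURIFY, the two output switches have upstream windows $[F+2,F+4]$ and $[F+7,F+9]$.
- For NOR, the output switch has upstream window $[F+17,F+20]$. We also add an *inverter*, a switch of power $19$ with upstream transaction $G$ and upstream window $[F+20,F+27]$. Its downstream transaction is a new one of base load $F$, on which its window is $[F+19,F+20]$.

If a node is the input of no gate, its reader gets a new downstream transaction of base load $F$.

For fixed $\varepsilon$, each node and gate contributes a constant number of miners and transactions. All numbers are rationals from a fixed finite set, so the game is constructed in polynomial time.

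### 5.2 Equilibrium Analysis

#### 5.2.1 Switches

We first check that the construction meets Definition 4.

**Lemma 1.** *The construction is a switch network. Moreover, in every stage,*
$$\sigma'=\Theta(h^3),\quad \sigma=(1+O(\gamma))\sigma'\qquad\text{for } v_1,\dots,v_4, \tag{1}$$
$$\sigma,\sigma'=\Theta(h^4),\quad \sigma-\sigma'=\Theta(h^8)\qquad\text{for the helper.} \tag{2}$$

*Proof.* Condition (i) is immediate from $1\le\mu\le41$. We have
$$F_1=(1+O(\gamma))F,\qquad F_2,F_3=(1+O(\gamma))\frac{w_3}{w_1}F,\qquad \frac{w_3}{w_1}=1+2h+O(h^2).$$
Every base load and endpoint is within $O(1)$ of some $F_k$, so (ii) holds.

Consider (iii). For node switches, readers and inverters, the endpoints are $F+O(1)$, and the upstream window is longer than the downstream window by at least $1$. Hence $\sigma-\sigma'\ge(1/2-o(1))h^3$.

For the other switches, let $\omega$ and $\omega'$ be the values of $(r-l)/r$ upstream and downstream. Then $\sigma=\omega/(2-\omega)$. For small arguments this function has derivative in $[1/2,1]$. So if $\omega>\omega'$, then
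$$(\omega-\omega')/2\le\sigma-\sigma'\le\omega-\omega'.$$

For $v_1,v_2,v_3$, the definitions of $F_1,F_2,F_3$ give $\omega/\omega'=\lambda$ exactly. For $v_4$ they give
$$\frac{\omega}{\omega'}=\frac{(w_3-\gamma)F}{\lambda w_1F_3}=\frac{(1-\gamma/w_1)(1-\gamma/w_3)}{\lambda^5(1-\gamma)^2}.$$
The last numerator equals
$$(1-\gamma-\gamma h)(1-\gamma+\gamma h+\gamma^2)=(1-\gamma)^2+\gamma^2(1-\gamma-h^2-\gamma h).$$
Since $\gamma^2=h^{12}$ and $\lambda^5=1+O(h^{13})$, the ratio is $1+(1+o(1))h^{12}$. Thus all four switches satisfy $\lambda\le\omega/\omega'\le1+\gamma$ and $\omega'=(1+o(1))\mu h^3$. This gives (iii) and (1).

For the helper, $\omega'=(1+o(1))\mu h^4$. Using $1-w_1=hw_1$ and $w_3-1=(h+\gamma)w_3$, we get
$$\frac{\omega}{\omega'}=\frac{1-w_1}{w_3-1}\cdot\frac{F_3-\mu(1-\gamma)}{F_1-\mu(w_1-\gamma)}
=\frac{h}{h+\gamma}\cdot\frac{F-\mu w_1/w_3}{F-\mu w_1}\cdot(1+O(\gamma)).$$
The first factor on the right is $1-O(h^5)$. The second is
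$$1+\frac{\mu w_1(h+\gamma)}{F-\mu w_1}=1+(1+o(1))\mu h^4 .$$
Hence $\omega/\omega'=1+(1+o(1))\mu h^4$, which gives (2) and (iii). $\square$

From now on, fix an arbitrary $\delta$-equilibrium of the game. The costs are small, but the loads are so well balanced that they keep every miner at home.

**Lemma 2.** *Every miner uses only its homes.*

*Proof.* Let $M_j$ be the expectation of $\sum_k u_kX_j^{(k)}$. This sum is at most $L_{ij}$, and its terms are independent and lie in $[0,100]$. The Chernoff bound and $L_{ij}\ge\gamma$ give
$$\frac1{\Lambda_{ij}}\le\frac{1}{(1-h)M_j}+\frac1\gamma e^{-h^2M_j/200}.$$
If $M_j\ge F/2$, then $h^2M_j\ge1/(2h)$, and the last term is at most $h/M_j$. We also always have $\Lambda_{ij}\le M_j+100$. Therefore
$$(1-3h)M_j\le\Lambda_{ij}\le(1+h)M_j\qquad\text{whenever }M_j\ge F/2. \tag{3}$$

By (ii), the average of the $M_j$ is at least $(1-h)F$, and so is their maximum $M_{\max}$. Apply Definition 2 to a miner who uses a transaction attaining the maximum. For every $j$ we obtain
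$$\frac1{(1-3h)M_{\max}}\ge\frac{(1-\delta)(1-\varepsilon)}{M_j+100}.$$
Hence $M_j\ge F/2$ for all $j$, and (3) always applies.

Suppose that a miner with a home $j$ uses a transaction $k$ that is not one of its homes. Definition 2 and (3) imply
$$\frac{M_j}{M_k}\ge\frac{(1-\delta)(1-4h)(1-3h)}{(1+h)(1-100h)}\ge1+50h. \tag{4}$$
So $k$ cannot attain the maximum. A transaction attaining it is thus used only by its own anchors and switches, which gives $M_{\max}\le(1+3h)F+100$. Likewise, $j$ cannot attain the minimum. A transaction attaining it thus keeps all its anchors, which gives $M_{\min}\ge(1-h)F$. Now $M_{\max}/M_{\min}<1+50h$, so (4) is impossible. $\square$

The load that a switch faces at a home now consists of the base load, its own power, and the powers of the other attached switches that are present. The next lemma says that its effective load is almost linear in their probabilities.

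**Lemma 3.** *Let $v$ and $v'$ be distinct switches attached to $T$. Let $\Lambda$ be the effective load of $v$ on $T$, viewed as a function of the probabilities with which the other attached switches select $T$. If $y$ is this probability for $v'$, then*
$$\partial\Lambda/\partial y=(1+O(1/F))\,u_{v'}.$$
*In particular, $\Lambda$ differs from the expected load by $O(1/F)$.*

*Proof.* Let $L$ be the load of $v$ on $T$, not counting $v'$. Then $1/\Lambda$ is affine in $y$, and
$$\frac{\partial\Lambda}{\partial y}=\Lambda^2\,\mathbb E\left[\frac{u_{v'}}{L(L+u_{v'})}\right].$$
Each of $\Lambda$, $L$ and $L+u_{v'}$ is within $100$ of the base load, which proves the formula. For the last assertion, raise the probabilities from $0$ to their actual values one at a time. $\square$

For a switch $v$, let $x_v$ be the probability that it selects its downstream transaction. Let $P$ and $P'$ be the pressures of its upstream and downstream effective loads.

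**Lemma 4.** *Every switch $v$ satisfies*
$$x_v<1\ \Rightarrow\ \sigma P\le\sigma'P'+2\delta,\qquad x_v>0\ \Rightarrow\ \sigma'P'\le\sigma P+2\delta. \tag{5}$$
*In particular, the following two rules hold.*

- **Push:** *if $P\ge1$ and $P'\le1$, then $x_v=1$.*
- **Pull:** *if $P\le-1$ and $P'\ge-1$, then $x_v=0$.*

*Proof.* The home profits are proportional to the window midpoints. Up to a common factor, the two expected profits are therefore $1/(1+\sigma P)$ and $1/(1+\sigma'P')$. Both denominators are $1+O(h)\le2$, so Definition 2 gives (5). The two rules follow because $\sigma-\sigma'\ge h^{16}/4>2\delta$. $\square$

For several kinds of switches, the downstream load always lies inside the downstream window:

- A node switch faces $F-\lambda w_1$ or $F$, and $\lambda w_1<1$.
- A switch $v_4$ faces $F-\lambda\mu w_1$ or $F$, except in the last stage, where it faces $F-8$ or $F$.
- A reader faces a load between $F+8$ and $F+36$.
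- An inverter faces $F+19$.

For these switches, the push and pull rules need only the upstream condition.

#### 5.2.2 Amplification

The switches $v_1$ and $v_3$ are not on this list. A misplaced helper can move their downstream loads outside their windows, and could in principle block the signal. The following lemma rules this out, even when all five switches of the stage may randomize. We write $x_k$ for $x_{v_k}$.

**Lemma 5.** *In any stage, if $x_0\in\{0,1\}$, then $x_1=x_2=x_3=x_4=x_0$.*

*Proof.* We prove two claims. In each, the hypothesis may hold with any fixed implicit constant, and constants in the conclusion depend only on that one.

**Claim 1.** *Let $k\in\{1,3\}$.*

- (a) *If $x_{k-1}=1-O(\gamma)$, then $x_k=1$ or $x_{k+1}=O(\gamma)$.*
- (b) *If $x_{k-1}=O(\gamma)$, then $x_k=0$ or $x_{k+1}=1-O(\gamma)$.*

*Proof.* The pressures $P,P'$ of $v_k$ are $O(1)$. Dividing (5) by $\sigma'$ and using (1), we get
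$$x_k<1\ \Rightarrow\ P'\ge P-O(\gamma),\qquad x_k>0\ \Rightarrow\ P'\le P+O(\gamma). \tag{6}$$

The only other switch attached to $T_{k-1}$ is $v_{k-1}$. We have $P=1$ when $x_{k-1}=1$, and $P=-1$ when $x_{k-1}=0$. By Lemma 3, $P=1-O(\gamma)$ in case (a), and $P=-1+O(\gamma)$ in case (b).

The other switches attached to $T_k$ are $v_{k+1}$, of power $\mu$, and the helper. The helper changes the effective load by $O(\gamma)$. Without it, the load of $v_k$ is $F_k$ when $x_{k+1}=0$, and $F_k-\mu$ when $x_{k+1}=1$. Applying Lemma 3 from each of these two values gives
$$P'=1-(2+o(1))x_{k+1}+O(\gamma),\qquad P'=-1+(2+o(1))(1-x_{k+1})+O(\gamma).$$
Together with (6), the first expression proves (a) and the second proves (b). $\square$

**Claim 2.** *If $x_2=O(\gamma)$, the helper selects $T_3$ with probability $1$. If $x_2=1-O(\gamma)$, it selects $T_1$ with probability $1$.*

*Proof.* Let $[l,r]$ and $[l',r']$ be the helper's windows on $T_1$ and $T_3$, and let $P,P'$ be its pressures. Both windows have length $\Theta(h)$. An error of $O(\gamma)$ in an effective load is thus an error of $O(h^5)$ in the pressure.

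Suppose that $x_2=O(\gamma)$. Then $v_2$ is on $T_1$ with probability $1-O(\gamma)$. By Lemma 3, the helper's effective load there is at least $r-O(\gamma)$. By Claim 1(b) with $k=3$, one of $v_3,v_4$ is absent from $T_3$ with probability $1-O(\gamma)$. The helper's effective load on $T_3$ is therefore at most $r'+O(\gamma)$. By (2),
$$\sigma P-\sigma'P'\ge\sigma-\sigma'-O(h^9)>2\delta,$$
and (5) forces the helper to $T_3$.

Suppose that $x_2=1-O(\gamma)$. Then the helper's effective load on $T_1$ is at most $l+O(\gamma)$. By Claim 1(a) with $k=3$, one of $v_3,v_4$ is present on $T_3$ with probability $1-O(\gamma)$. The helper's effective load there is at least $l'-O(\gamma)$. Thus
$$\sigma'P'-\sigma P\ge\sigma-\sigma'-O(h^9)>2\delta,$$
and (5) forces the helper to $T_1$. $\square$

Now let $x_0=1$. If $x_1<1$, then $x_2=O(\gamma)$ by Claim 1(a), and the helper is absent from $T_1$ by Claim 2. The load of $v_1$ is then $F_0$ upstream and at most $F_1$ downstream. The push rule gives $x_1=1$, a contradiction. So $x_1=1$, and we apply the push rule three more times.

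- The load of $v_2$ is at least $F_1$ upstream and at most $F_2$ downstream. Hence $x_2=1$.
- By Claim 2, the helper is absent from $T_3$. The load of $v_3$ is $F_2$ upstream and at most $F_3$ downstream. Hence $x_3=1$.
- The upstream load of $v_4$ is $F_3$. Hence $x_4=1$.

Next let $x_0=0$. If $x_1>0$, then $x_2=1-O(\gamma)$ by Claim 1(b), and the helper is on $T_1$ by Claim 2. The load of $v_1$ is then $F_0-\mu/\lambda$ upstream and at least $F_1-\mu(1-\gamma)$ downstream. The pull rule gives $x_1=0$, a contradiction. So $x_1=0$, and we apply the pull rule three more times.

- The load of $v_2$ is at most $F_1-\mu(w_1-\gamma)$ upstream and at least $F_2-\mu w_3$ downstream. Hence $x_2=0$.
- By Claim 2, the helper is on $T_3$. The load of $v_3$ is $F_2-\mu$ upstream and at least $F_3-\mu(1-\gamma)$ downstream. Hence $x_3=0$.
- The upstream load of $v_4$ is $F_3-\mu(w_3-\gamma)$. Hence $x_4=0$. $\square$

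The conclusion of Lemma 5 is exact, so no error accumulates over the $K$ stages.

**Lemma 6.** *If a node switch has $x\in\{0,1\}$, then the reader of the same node has the same value of $x$.*

*Proof.* By Lemma 5, the last switch $v_4$ has this value. If the value is $1$, the upstream load of the reader is $F$, and the push rule applies. If it is $0$, that load is $F-\lambda^K\le F-40$, and the pull rule applies. $\square$

#### 5.2.3 Gates

Assign to each node the value $x$ of its node switch if $x\in\{0,1\}$, and $\bot$ otherwise.

**Lemma 7.** *This assignment is a solution of the Pure-Circuit instance.*

*Proof.* Consider a NOR gate with transaction $G$. If both inputs are $0$, then by Lemma 6 both readers are absent from $G$. The inverter faces load at most $F+20$, so it is pulled to $G$. The output switch then faces load at least $F+20$ and is pushed. The output is $1$.

If some input is $1$, its reader is on $G$. The inverter faces load at least $F+27$ and is pushed away. The output switch then faces load at most $F+17$ and is pulled. The output is $0$.

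Now consider a PURIFY gate, and let $y$ be the probability that the reader of its input is on $G$. If the input is $0$, then $y=0$. Both output switches face load at most $F+2$, and both outputs are $0$. If the input is $1$, then $y=1$. Both face load at least $F+9$, and both outputs are $1$.

It remains to show that one output is in $\{0,1\}$ for arbitrary $y$. If $y\ge1/2$, the first output switch has expected load at least $F+5$. By Lemma 3 its effective load is at least $F+4$, so its value is $1$. If $y\le1/2$, the second output switch has effective load at most $F+6$, so its value is $0$. $\square$

Every $\delta$-equilibrium thus yields a solution of the circuit in polynomial time, and Theorem 1 follows. The same games also settle the complexity of pure equilibria.

**Corollary 1.** *For the games of Theorem 1, deciding whether a pure Nash equilibrium exists is NP-complete.*

*Proof.* Membership in NP is clear. Call a solution of the circuit *Boolean* if it does not use $\bot$. By Lemma 7, a pure equilibrium gives a Boolean solution.

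Conversely, take a Boolean solution and put all anchors at home. In the amplifier of a node of value $x$, give every helper the value $1-x$ and every other switch the value $x$. Put an inverter downstream exactly when the output of its gate is $0$. From the listed windows, every switch placed downstream meets the hypothesis of the push rule, and every switch placed upstream meets that of the pull rule. So each strictly prefers its position to its other home. No miner prefers a transaction outside its homes, since
$$\frac{1-100h}{(1-h)F}<\frac{1-4h}{(1+3h)F+100}.$$

It remains to see that the existence of a Boolean solution is NP-hard. Take an instance of circuit satisfiability made of NOR gates, with PURIFY gates for fan-out. Supply each input variable $e$ by the gates $\mathrm{PURIFY}(a;b,e)$ and $\mathrm{PURIFY}(b;a,e')$, where $a,b,e'$ are new nodes and inputs precede the semicolon. These gates allow either value of $e$. To the output $o$, attach $\mathrm{NOR}(o,z';z)$ and $\mathrm{PURIFY}(z;z',z'')$. These have a Boolean solution exactly when $o=1$. $\square$

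**Remark.** Apart from lying between the extreme values of the load, the effective load enters the proof only through the bound $\Lambda_{ij}\le\mathbb EL_{ij}$, the estimate (3), and Lemma 3. All of these also hold for $\Lambda_{ij}=\mathbb EL_{ij}$. With this reading of Definition 2, Theorem 1 applies to the routing games of [8, 9], in which player $i$ minimizes the expected latency $\mathbb EL_{ij}/a_{ij}$.

## 6 Scalability without a Nash Equilibrium

Theorem 1 concerns the assumption that miners reach an equilibrium. In expectation, scalability does not need this assumption. The argument is a standard deviation argument in the style of Blum et al. [3].

**Proposition 2.** *Suppose that the profits of each miner, after rescaling, lie in $[1,\Delta]$. Consider any distribution over pure profiles, possibly correlated, in which no miner gains more than $\eta$ in expectation by always selecting one fixed transaction. Then the number $N$ of mined blocks satisfies*
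$$\mathbb EN\ge(1-\eta)\frac{mn}{m+\Delta n}.$$

*Proof.* Let $q_i$ be the probability that miner $i$ wins a block, so that $\sum_iq_i=\mathbb EN$. Its expected profit is at most $\Delta q_i$. A uniformly random transaction is selected by nobody with probability $1-\mathbb EN/n$, so some fixed deviation earns at least this much. Hence $\Delta q_i\ge1-\mathbb EN/n-\eta$. Summing over $i$ and rearranging gives the bound. $\square$

If the game is repeated and each miner has average regret at most $\eta$, then the empirical distribution of play satisfies the hypothesis.

## 7 Conclusion

We have shown that small private costs, which hardly affect the throughput guarantee of a non-linear blockchain, change the complexity of its transaction selection game. With costs of at most an $\varepsilon$ fraction of the rewards, a well-supported equilibrium of precision $\varepsilon$ can be found in polynomial time. For sufficiently small fixed $\varepsilon$, precision $\varepsilon^{17}$ is PPAD-hard.

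Two questions remain open. The first is where the transition occurs between these two precisions. The second concerns costs that depend only on the miner, so that $a_{ij}=p_j-c_i$. Our reduction does not cover that case.
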